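# Extended Kalman filter fictitious play beyond weakly acyclic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extended Kalman filter (EKF) fictitious play each agent tracks every other agent with a Kalman filter and best responds to the forecasts. Smyrnakis and Veres stated that this process reaches a pure Nash equilibrium in weakly acyclic games. With their covariances the statement is shown to fail in a $4\times4$ game without ties, and the time to equilibrium can have no finite moments even in a $2\times2$ coordination game. Both defects disappear when their arbitrarily small Gaussian perturbation is drawn separately for each noise variance. The same recursion then reaches a strict equilibrium, in a time with an exponential tail, whenever every trap (a subgame that its fixed players have no reason to leave) contains one. Among games with unique best responses, this class strictly contains the generalised weakly acyclic games and includes every two- or three-player game with a pure equilibrium. It is the largest class that can be solved, from every history, by best responding to separate consistent forecasts of the opponents.

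**Keywords:** Fictitious play; Extended Kalman filters; Weakly acyclic games; Trap spaces; Distributed optimisation

## 1. Introduction

Task allocation in robot teams and scheduling in sensor networks are often modelled as games which the agents play repeatedly until they agree on a joint action. A learning algorithm for such tasks should reach a pure Nash equilibrium in as many games as possible, with some control over the time this takes.

Fictitious play [1] is the classical algorithm in which players best respond to forecasts of their opponents. In [2, 3] the forecasts are produced by extended Kalman filters. The main theorem of Smyrnakis and Veres [3] asserts convergence in games with better reply paths, also called weakly acyclic games.

For other algorithms, convergence in weakly acyclic games has been obtained by adding inertia [4, 5, 6]. Yongacoglu et al. [7] reached the larger class of generalised weakly acyclic games by letting dissatisfied players choose arbitrary actions. Hart and Mas-Colell [8] showed that random experimentation with two periods of recall finds a pure equilibrium whenever one exists. In all these algorithms the players sometimes depart from best response. Players who always best respond to beliefs supported on past actions can remain forever in a product set that is closed under best responses [9], even if it contains no pure equilibrium.

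We keep the recursion, the nominal covariances and the exact best response rule of [3]. The only change is that the small Gaussian perturbation is drawn independently for each noise variance, with negative values replaced by zero. We prove convergence, with an exponential tail, in a class of games strictly larger than that of [7]. We also prove that no process based on separate consistent forecasts of the opponents can solve a larger class, and that the original covariances do not suffice. The mechanism is the linearisation error of the filter: after a wrong forecast, an EKF can overshoot to an action that it has never observed.

The combinatorial part of the proof adapts an idea from Boolean networks, where sufficiently flexible delays make the attractors correspond to the minimal trap spaces [10, 11]. Passing from a path of positive probability to almost sure convergence follows Young [4].

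Section 2 gives the game theoretic definitions and Section 3 the algorithm. Section 4 contains the convergence theorem and its converse. Section 5 examines the covariances of [3], and Section 6 concludes.

## 2. Game theoretical definitions

A game $\Gamma$ has $n\ge2$ players. Player $i$ has an action set $S^i$ with $2\le|S^i|\le m$ and a reward $r^i:S\to\mathbb R$, where $S=\prod_iS^i$. We write $s=(s^i,s^{-i})$ and extend rewards to independent mixed strategies by expectation.

### 2.1 Best response and Nash equilibrium

A best response of player $i$ to $\sigma^{-i}$ is an action that maximises $r^i(\cdot,\sigma^{-i})$. A joint action $s$ is a pure Nash equilibrium if each $s^i$ is a best response to $s^{-i}$, and it is *strict* if each is the only one. The game is *nondegenerate* if every player has a unique best response to every pure $s^{-i}$. This holds for almost all rewards.

A game is *weakly acyclic* if from every joint action some sequence of strictly improving unilateral changes leads to a pure equilibrium. Potential games have this property. A game is *generalised weakly acyclic* [7] if the same holds for *satisficing paths*. On such a path, players who are best responding keep their actions and the others may change arbitrarily. Every weakly acyclic game that is nondegenerate or has ties is generalised weakly acyclic, since a player who can improve is not best responding.

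### 2.2 Traps

For $x\in S$ and a set $F$ of *fixed* players, let
$$[x]_F=\{s\in S:\ s^j=x^j\text{ for all }j\in F\}.$$
The other players keep all their actions. We call $[x]_F$ a *trap* if $x^i$ is a best response to $s^{-i}$ for every $i\in F$ and every $s\in[x]_F$. The trap is *strict* if these best responses are unique. Thus $S$ is a strict trap, and the one-point traps are the pure equilibria. Our condition on the game is:

> **(E)** Every trap contains a strict Nash equilibrium.

Condition (E) allows ties, but it forces all pure equilibria to be strict. Strictness is also used in [3, Proposition 3].

## 3. The learning process

### 3.1 Fictitious play and EKF

Player $i$ keeps one filter $(i,j)$ for each opponent $j$. We omit these indices when we discuss a single filter. Its state consists of a propensity vector $Q_t\in\mathbb R^{S^j}$ and a covariance $P_t$, with $Q_0$ arbitrary and $P_0=I$. As in the Jacobian of [3], we take the temperature to be one. The belief at iteration $t$ and its Jacobian are
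$$\sigma_t[a]=\frac{e^{Q_{t-1}[a]}}{\sum_be^{Q_{t-1}[b]}},\qquad H_t=\operatorname{diag}(\sigma_t)-\sigma_t\sigma_t^T .$$
All players simultaneously best respond to the product of their beliefs. Ties may be broken by any rule that does not use present or future noise. When the filter observes action $k$, it computes
$$\begin{aligned}
P_t^-&=P_{t-1}+\Xi_t, & v_t&=e_k-\sigma_t,\\
D_t&=H_tP_t^-H_t+z_tI, & K_t&=P_t^-H_tD_t^{\dagger},\\
Q_t&=Q_{t-1}+K_tv_t, & P_t&=P_t^--K_tD_tK_t^T .
\end{aligned}\tag{1}$$
Here $e_k$ is a coordinate vector and $\dagger$ is the Moore–Penrose inverse, which is the ordinary inverse when $z_t>0$.

### 3.2 The covariance matrices

Fix $\xi>0$ and $\Psi>0$. All variables $\epsilon$ below are $N(0,\Psi)$ and independent, also across filters. The covariances of [3], with negative variances replaced by zero, are
$$\Xi_t=(\xi+\epsilon_t)^+I,\qquad z_t=1/t.\tag{2}$$
We use
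$$\Xi_t=\operatorname{diag}(q_{t,a})_a,\quad q_{t,a}=(\xi+\epsilon_{t,a})^+,\qquad z_t=(1/t+\epsilon'_t)^+ .\tag{3}$$
A perturbed observation variance already appears in [2]. The variance $\Psi$ may be arbitrarily small, and no parameter depends on the game. There is $\kappa>0$ such that each variance in (3) is zero with probability at least $\kappa$ and positive with probability at least $\kappa$.

Play *after a history* means that finitely many initial joint actions are prescribed and observed, and that the players best respond from then on.

## 4. The main results

Throughout this section the covariances are (3). The *lead* of action $a$ is
$$\ell_a=Q[a]-\max_{b\ne a}Q[b],$$
so that $1-\sigma[a]\le me^{-\ell_a}$. An update is *exact* if $z_t=0$. It is *full* if it is exact and every $q_{t,a}$ is positive. A filter is *reset* if the range of its covariance lies in the span of the all-ones vector $\mathbf 1$.

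**Proposition 1.** *Suppose that a filter observes action $k$.*

*(a) An exact update leaves the filter reset. If $\ell_k\ge0$, it does not decrease $\ell_k$.*

*(b) A full update replaces $\ell_k$ by a value of at least $|\ell_k|+1$.*

*(c) If the filter is reset and all variances are zero, the belief does not change.*

*(d) Let the filter be reset, with $\ell_b\ge L\ge\max\{4,\log 8m\}$ and $b\ne k$. For any $a\neq b$, an exact update in which only $q_{t,a}$ is positive gives $\ell_a\ge L$.*

*(e) If the filter was reset at time $u<t$ and $z_t>0$, the update at time $t$ changes $\ell_k$ by at most $me^{-\ell_k}\big(\sum_{l=u+1}^t\operatorname{tr}\Xi_l/z_t\big)^{1/2}$.*

*Proof.* See Appendix A. ∎

In part (d) the action $a$ need never have been played. The next proposition shows that a confident forecast is unlikely to be lost while it remains correct.

**Proposition 2.** *There are $\beta,c,C>0$, depending only on $m,\xi,\Psi$, with the following property for all large $L$. For each filter and each finite stopping time $u$ there is a random $\nu\in\{1,2,\dots,\infty\}$ such that $u+\nu$ is a stopping time and*
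$$\Pr(\nu=h\mid\text{the past up to }u)\le Ce^{-c(L+h)},\qquad 1\le h<\infty .$$
*If the filter is reset at time $u$ with $\ell_k\ge L$, and observes $k$ at times $u+1,\dots,u+h$ with $h<\nu$, then $\ell_k\ge L/2+\beta h$ at time $u+h$.*

*Proof.* See Appendix B. ∎

By continuity of the expected rewards, there is $\delta>0$ with two properties.

- **(B1)** If player $i$ gives probability at least $1-\delta$ to $y^j$ for every $j\ne i$, then he plays a best response to $y^{-i}$.
- **(B2)** If $[x]_F$ is a strict trap and $i\in F$ gives probability at least $1-\delta$ to $x^j$ for every $j\in F\setminus\{i\}$, then he plays $x^i$, whatever his other beliefs are.

Fix an integer $L$ large enough for Propositions 1(d) and 2, and such that $me^{-L/2}\le\delta$ and $n^2\sum_{h\ge1}Ce^{-c(L+h)}\le1/2$. A filter *points at* $a$ if $\ell_a\ge L$. Put
$$N=L+2n+1,\qquad \pi=\kappa^{n^2(m+1)N}.$$

**Proposition 3.** *Let $\mathcal G$ be a family of strict traps such that every trap contains a member of $\mathcal G$. Given any past, the following has probability at least $\pi$: after $N$ more iterations all filters are reset and, for some $[\bar s]_F\in\mathcal G$, every filter $(i,j)$ with $j\in F$ points at $\bar s^j$.*

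*Proof.* At each iteration we prescribe, as a function of the past and of the current joint action, which variances are zero and which are positive. Each prescription is met with conditional probability at least $\kappa^{n^2(m+1)}$. It is therefore enough to find $N$ prescriptions that give the conclusion.

First give every filter $L$ full updates. If $b$ has the largest propensity, then $|\ell_k|\ge\ell_b$ for every $k$. By Proposition 1(b), after $l$ full updates the last observed action has lead at least $l$. So if $x$ is the joint action of the $L$-th iteration, every filter $(i,j)$ is now reset and points at $x^j$.

All later updates are exact. By Proposition 1(c) and (d), in each iteration any filter can be *held* unchanged. Any filter that points at an action which its opponent is not currently playing can be *redirected* to any other action. Filters that are not mentioned below, or that already point at the required action, are held.

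Put $A_0=\emptyset$, and let $G_l$ be the set of joint actions that agree with $x$ outside $A_l$. Given $A_{l-1}$, let $V_l$ consist of the players $i\notin A_{l-1}$ for whom there is $y_i\in G_{l-1}$ such that $x^i$ is not a best response to $y_i^{-i}$. Fix these $y_i$ and put $A_l=A_{l-1}\cup V_l$. Let $d\le n$ be the first index with $V_{d+1}=\emptyset$. Then $G_d$ is a trap. Choose $[\bar s]_F\in\mathcal G$ inside it, so that $\bar s^j=x^j$ for $j\notin A_d$.

*First pass.* For $l=1,\dots,d$ use one iteration to redirect each filter $(i,j)$ with $i\in V_l$ and $j\in A_{l-1}$ to $y_i^j$. This is possible by induction on $l$. The filters of each $j\in A_{l-1}$ already point at $y_j^{-j}$, so by (B1) he is not playing $x^j$, while $(i,j)$ still points at $x^j$. After the iteration the filters of $i$ point at $y_i^{-i}$.

*Second pass.* Redefine $V_{d+1}$ as the set of players outside $A_d$. For $l=1,\dots,d+1$ use one iteration to make each filter $(i,j)$ with $i\in V_l$ and $j\in F$ point at $\bar s^j$. There are three cases.

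1. If $j\notin A_d$, the filter already points at $x^j=\bar s^j$.
2. If $j\in A_{l-1}$, then $j$ has completed the second pass and plays $\bar s^j$ by (B2). The filter either points at $\bar s^j$ or can be redirected.
3. If $j\in A_d\setminus A_{l-1}$, the filters of $j$ still point at $y_j^{-j}$, so he is not playing $x^j$. The first pass did not move $(i,j)$. It therefore points at $x^j$ and can be redirected.

This uses $L+2d+1\le N$ iterations. Hold all filters in the remaining ones. ∎

We next compare (E) with the known classes.

**Proposition 4.** *(a) A generalised weakly acyclic game whose pure equilibria are strict satisfies (E).*

*(b) A nondegenerate game with at most three players and a pure equilibrium satisfies (E).*

*(c) Some nondegenerate three-player game satisfies (E) and is not generalised weakly acyclic.*

*Proof.* (a) A satisficing path cannot leave a trap, so every trap contains a pure equilibrium.

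(b) Let $[x]_F$ be a trap. If $|F|\le1$, it contains every pure equilibrium, because a single fixed action is the unique best response to everything. Otherwise at most one player is free. Letting him best respond gives an equilibrium in the trap.

(c) We use a cyclic game in the spirit of the three-player example in [8]. The players are indexed modulo 3 and have actions $0,1,2$. Player $i$ receives 1 for the following action and 0 for the others:
$$1-s^{i-1}\ \text{ if }s^{i-1}\ne2,\qquad 1-s^{i+1}\ \text{ if }s^{i-1}=2\ne s^{i+1},\qquad 2\ \text{ otherwise}.$$
Since $(2,2,2)$ is an equilibrium, (E) holds by (b). A joint action in which both 0 and 1 occur has the form $(s^{i-1},s^i,s^{i+1})=(a,b,1-a)$ for some $i$, with $a\in\{0,1\}$ and $b\in\{a,2\}$. There player $i$ is not best responding and the other two are. A satisficing path from such a joint action thus always contains both 0 and 1, and never reaches an equilibrium. ∎

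**Theorem 1.** *Consider EKF fictitious play with covariances (3), for any $\xi,\Psi>0$, any initial propensities and after any history.*

*(a) If $\Gamma$ satisfies (E), then almost surely one strict Nash equilibrium is played at all iterations from some time $T$ on, and all beliefs converge to it.*

*(b) If $\Gamma$ is any nondegenerate game, then almost surely all joint actions from some time $T$ on lie in one minimal trap.*

*In both cases, counting time from the end of the history,*
$$\Pr(T>t)\le C_1e^{-\lambda t},$$
*where $C_1,\lambda>0$ depend only on $\Gamma,\xi,\Psi$.*

*Proof.* Let $\mathcal G$ consist of the strict equilibria in case (a), and of the traps that are minimal under inclusion in case (b). Proposition 3 applies to both families.

Divide time into successive trials. A trial first runs for $N$ iterations, and fails at that point if the event of Proposition 3 has not occurred. Otherwise, take the trap $[\bar s]_F$ given by that event. Apply Proposition 2 to each filter $(i,j)$ with $j\in F$, and let $\nu_*$ be the minimum of the resulting variables $\nu$, with $\nu_*=\infty$ if $F=\emptyset$. If $\nu_*<\infty$, the trial fails after $N+\nu_*$ iterations. If $\nu_*=\infty$, it succeeds.

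In a successful trial every $j\in F$ plays $\bar s^j$ at all iterations after the first $N$. This follows by induction. While these actions have been played, Proposition 2 keeps their leads at least $L/2$, and (B2) makes the players in $F$ choose them again. The leads also tend to infinity, so the beliefs about these players converge.

Given the past, a trial succeeds with probability at least $\pi/2$. It fails with duration $\Delta=N+h$, $h\ge1$, with probability at most $n^2Ce^{-ch}$. Hence, for a sufficiently small $\lambda>0$,
$$\mathbb E[e^{\lambda\Delta};\text{failure}\mid\text{past}]\le1-\frac\pi2+(e^{\lambda N}-1)+n^2C\sum_{h\ge1}(e^{\lambda(N+h)}-1)e^{-ch}\le1-\frac\pi4 .$$
Some trial succeeds almost surely, and $T$ is at most $N+1$ plus the total duration of the failed trials. Summing over the number of failures gives
$$\mathbb Ee^{\lambda T}\le e^{\lambda(N+1)}\sum_{l\ge0}(1-\pi/4)^l=\frac{4e^{\lambda(N+1)}}{\pi}.$$
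Markov's inequality completes the proof. ∎

Condition (E) cannot be weakened by choosing a different filter. Call a learning process *separable* if it has the following three properties.

- Each belief $\sigma_t^{ij}$ is a function of a random seed and of the earlier actions of $j$ only.
- When this predictor is fed a sequence that is eventually equal to $k$, it converges to $e_k$ almost surely.
- Players best respond to the product of their beliefs.

Classical fictitious play and its fading memory variants are separable.

**Theorem 2.** *For a nondegenerate game $\Gamma$ the following are equivalent.*

1. *$\Gamma$ satisfies (E).*
2. *After every history, EKF fictitious play with covariances (3) almost surely settles at a pure Nash equilibrium.*
3. *Some separable process has the property in 2.*

*Proof.* Theorem 1 shows that 1 implies 2.

To see that 2 implies 3, we check the second property of separability. Feed a filter a sequence that is eventually $k$. For every $L'$ a run of $L'$ full updates with observation $k$ occurs almost surely, and it gives $\ell_k\ge L'$. By Proposition 2, $\ell_k\to\infty$ with probability $1-O(e^{-cL'})$. Now let $L'\to\infty$.

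Finally, suppose that a trap $[x]_F$ contains no pure equilibrium, and take any separable process. Feed each predictor $(i,j)$ the constant sequence $x^j$. For large $M$, with probability at least $1/2$ the seeds are such that all these predictors give $x^j$ probability at least $1-\delta$ at all times after $M$. Prescribe $x$ for the first $M$ iterations. On that event, (B2) and induction show that every $j\in F$ plays $x^j$ forever, because the predictors of $j$ see only the actions of $j$. No pure equilibrium is ever played. Thus 3 implies 1. ∎

## 5. Parameter selection

The covariances (3) differ from (2) in two respects. This section shows that Theorem 1 fails if either change is undone.

### 5.1 The state covariance

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | 4, 0 | 0, 4 | 1, 1 | 5, −1 |
| **2** | 0, 4 | 4, 0 | 2, 1 | 4, −1 |
| **3** | 1, 1 | 1, 2 | 3, 3 | 1, −1 |
| **4** | −1, 5 | −1, 4 | −1, 1 | −1, −1 |

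*Table 1: A nondegenerate game whose only pure equilibrium is $(3,3)$.*

The game of Table 1 is weakly acyclic. If nobody plays 3, some player receives at most 0 and gains by moving to 3. The other player then gains by doing the same. The next result is therefore a counterexample to [3, Theorem 1], with the prior $N(0,I)$ used there.

**Proposition 5.** *In the game of Table 1 let $Q_0=0$, and let every $\Xi_t$ be a multiple of $I$. Whatever the values $z_t\ge0$, neither player ever plays action 3. With covariances (2), almost surely the beliefs do not converge to a mixed equilibrium either.*

*Proof.* While only actions 1 and 2 are observed, (1) preserves the invariance of $Q_t$ and $P_t$ under exchanging actions 3 and 4. Hence $\sigma_t[3]=\sigma_t[4]=:w$. Against this belief, actions 1 and 2 earn $2+2w$ on average, action 3 earns $1+2w$, and action 4 earns $-1$. By induction only actions 1 and 2 are played.

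If the beliefs converged to an equilibrium, the same comparison would show that it is supported on $\{1,2\}^2$. Both limits would then be $(\frac12,\frac12,0,0)$. Under (2), almost surely there are infinitely many iterations with $\Xi_t\succeq\xi I$. At such an iteration let $u=Q_t-Q_{t-1}$ and drop the time index. We have $Hu-v=-zD^{-1}v$, $D\succeq\xi H^2+zI$ and $v=He_k/\sigma[k]$. Therefore
$$\|Hu-v\|^2\le z\,v^TD^{-1}v\le\frac{z}{\xi\,\sigma[k]^2}\to0 .$$
So $u[1]-u[2]=(Hu)[1]/\sigma[1]-(Hu)[2]/\sigma[2]$ tends to 2 in absolute value along these iterations. This contradicts the convergence of $\log(\sigma_t[1]/\sigma_t[2])$. ∎

The scalar $\Xi_t$ of (2), combined with the $z_t$ of (3), does suffice for nondegenerate ordinal potential games. Suppose all filters point at $x$. A full update of the filters that observe one player, with the others held, moves the common forecast one step along a best response path. At most $|S|$ such steps reach an equilibrium. They replace the two passes in Proposition 3, and the rest of the proof is unchanged.

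### 5.2 The observation covariance

Consider the coordination game of [3, Table 2]. Two players have two actions each, and both receive 1 if their actions agree and 0 otherwise.

**Proposition 6.** *In this game let $z_t=1/t$, and let $\Xi_t$ be as in (2) or as in (3). Suppose the two filters start with opposite nonzero values of $Q_0[1]-Q_0[2]$. Let $T_0$ be the first iteration at which a pure equilibrium is played. There are a constant $C$ and arbitrarily large $t$ with*
$$\Pr(T_0>t)\ge(\log t)^{-C}.$$
*In particular $\mathbb E\,T_0^\alpha=\infty$ for every $\alpha>0$.*

*Proof.* See Appendix C. ∎

## 6. Conclusions

With independently perturbed variances, EKF fictitious play settles in a minimal trap of every nondegenerate game. It reaches a pure equilibrium after every history exactly when every trap contains one, and no separable process does better. The convergence time has an exponential tail, whereas the original covariances give neither convergence in all weakly acyclic games nor a finite mean time in the simplest coordination game.

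The proof uses exact arithmetic and the fact that the variances vanish with positive probability. Its constants deteriorate as $\Psi\to0$ and are not polynomial in the size of the game. We have not determined whether the diagonal $\Xi_t$ of (3) with $z_t=1/t$ gives almost sure convergence under (E). By Proposition 6, such convergence could not have a finite mean time in general.

## Appendix A. Proof of Proposition 1

We drop the time index and write $\sigma_a$ for $\sigma[a]$. Note that $\ker H=\mathbb R\mathbf 1$ and $He_a=\sigma_a(e_a-\sigma)$. Let $B=(P^-)^{1/2}$ and $M=HB$. Equations (1) become
$$\begin{aligned}
z>0:&\quad K=BM^T(MM^T+zI)^{-1}, & P&=B(I+M^TM/z)^{-1}B,\\
z=0:&\quad K=BM^\dagger, & P&=B(I-M^\dagger M)B .
\end{aligned}$$
In both cases $0\preceq P\preceq P^-$. If $z>0$, then $P$ and $P^-$ have the same range. If $z=0$, then $HP=0$, so the filter is reset.

The range of a sum of positive semidefinite matrices is the sum of their ranges. By induction from $P_0=I$, at each iteration there is a set $J$ of actions with
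$$\operatorname{range}P^-+\mathbb R\mathbf 1=\operatorname{span}\{e_a:a\in J\}+\mathbb R\mathbf 1 .$$
For a reset filter we may take $J=\{a:q_a>0\}$. For a full update we may take $J$ to be all actions.

If $z=0$, then $HK=MM^\dagger$ is the orthogonal projection onto $H(\operatorname{range}P^-)$. Adding a multiple of $\mathbf 1$ to $Q$ changes neither beliefs nor leads. Up to such a multiple, an exact update therefore adds to $Q$ a vector $u$ that solves
$$\min\{\|Hu-v\|:\ u_a=0\text{ for }a\notin J\}.\tag{A.1}$$
Taking $J=\emptyset$ proves (c).

**Part (b).** If $k\in J$, then $u=e_k/\sigma_k$ solves (A.1) with zero residual. So $\ell_k$ increases by $1/\sigma_k\ge1+e^{-\ell_k}$. The claim follows, using $e^g\ge2g$ when $\ell_k=-g<0$.

**Part (a).** It remains to treat $\ell_k\ge0$ with $k\notin J\ne\emptyset$. Put $\sigma'=\sigma+Hu$ and $\gamma=1-\sigma\cdot u$. Then $\sigma'_a=\sigma_a(\gamma+u_a)$, and the entries of $\sigma'$ sum to one. The normal equations of (A.1) are $(e_a-\sigma)\cdot(\sigma'-e_k)=0$ for $a\in J$. They say that
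$$\sigma'_a=\mu:=\sigma\cdot\sigma'-\sigma_k\qquad(a\in J).$$
Let $w=\sum_{a\notin J}\sigma_a$ and $\rho=\sum_{a\notin J}\sigma_a^2$. Since $\sigma_k$ is the largest entry of $\sigma$, we have $\rho\le w\sigma_k$. Moreover
$$\gamma w+|J|\mu=1,\qquad w\mu=\gamma\rho-\sigma_k .$$
If $\mu>0$, these equations give $\gamma>0$ and $\sigma_k<\gamma\rho\le\gamma w\sigma_k<\sigma_k$, which is impossible. Hence $\mu\le0$ and $\gamma>0$. Thus $u_a=\mu/\sigma_a-\gamma<0$ for $a\in J$, while $u_k=0$, and $\ell_k$ does not decrease.

**Part (d).** Here $J=\{a\}$, so $u=\theta e_a$ with
$$\theta=\frac{(e_a-\sigma)\cdot(e_k-\sigma)}{\sigma_a\|e_a-\sigma\|^2}.$$
If $a=k$, then $\theta=1/\sigma_a$. Otherwise $a,b,k$ are distinct. Since $\sigma_b\ge7/8$, the numerator is
$$\|\sigma\|^2-\sigma_a-\sigma_k\ge\sigma_b^2-(1-\sigma_b)\ge1/2 .$$
Also $\|e_a-\sigma\|^2\le2$, so in both cases $\theta\ge1/(4\sigma_a)$. Put $g=-\ell_a\ge L\ge4$. Then $1/\sigma_a\ge e^g$, and the new lead of $a$ is at least $e^g/4-g\ge g\ge L$.

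**Part (e).** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The filter was reset at time $u$, and $P\preceq P^-$ at every iteration. Hence
$$\|\Pi B\|^2=\|\Pi P^-\Pi\|\le\sum_{l=u+1}^t\operatorname{tr}\Xi_l .$$
The singular value decomposition gives $\|M^T(MM^T+zI)^{-1}\|\le1/(2\sqrt z)$. Also $\|v\|\le\sqrt2(1-\sigma_k)$. The lead therefore changes by at most
$$\sqrt2\,\|\Pi Kv\|\le(1-\sigma_k)\|\Pi B\|/\sqrt z\le me^{-\ell_k}\|\Pi B\|/\sqrt z .\qquad∎$$

## Appendix B. Proof of Proposition 2

We condition on the past up to $u$. Let $N_h$ be the number of full updates at times $u+1,\dots,u+h$. Put
$$Y_h=\Big(\sum_{l=1}^h\operatorname{tr}\Xi_{u+l}\Big/z_{u+h}\Big)^{1/2}$$
if $z_{u+h}>0$, and $Y_h=0$ otherwise. With $\beta=\kappa^{m+1}/2$, let $\nu$ be the first $h\ge1$ for which
$$N_h<\beta h-L/4\qquad\text{or}\qquad Y_h>e^{L/4+\beta h/2}.$$

Updates are full independently, each with probability at least $2\beta$. By Hoeffding's inequality the first event has probability at most
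$$\exp\big(-2(\beta h+L/4)^2/h\big)\le e^{-2\beta^2h-\beta L}.$$
On $(0,\infty)$ the variable $z_t$ has a density that is bounded uniformly in $t$. Hence $\mathbb E[z_t^{-1/2};z_t>0]$ is bounded, and independence gives $\mathbb EY_h\le C'\sqrt h$. By Markov's inequality the second event has probability at most $C'\sqrt h\,e^{-L/4-\beta h/2}$. This proves the bound on $\Pr(\nu=h)$.

We prove the bound on the lead by induction on $h<\nu$. Suppose it holds at all earlier times. By Proposition 1, exact updates have not decreased $\ell_k$, and each full update has increased it by at least one. An update at time $u+l$ that is not exact has decreased it by at most $me^{-L/2-\beta(l-1)}Y_l$. Thus at time $u+h$
$$\ell_k\ge L+\Big(\beta h-\frac L4\Big)-me^{\beta-L/4}\sum_{l\ge1}e^{-\beta l/2}\ge\frac L2+\beta h$$
for large $L$. ∎

## Appendix C. Proof of Proposition 6

Constants, including those implied by $O(\cdot)$ and $\asymp$, may depend on $\xi$, $\Psi$ and the initial state.

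### C.1 Reduction to one scalar filter

For one filter let $X_t=Q_t[1]-Q_t[2]$, $p_t=(e_1-e_2)^TP_t(e_1-e_2)$ and $w_t=\operatorname{tr}\Xi_t$. The $w_t$ are independent, identically distributed, nonnegative and sub-Gaussian, with mean $\mu>0$. On $[1,\infty)$ their law has a density of at least $ce^{-Cw^2}$.

Suppose action 2 is observed, and write $W_t=e^{X_t}$ and $a_t=W_{t-1}/(1+W_{t-1})^2$. Then (1) reduces to
$$p_t^-=p_{t-1}+w_t,\qquad p_t=\frac{p_t^-}{1+2ta_t^2p_t^-},\qquad X_t=X_{t-1}-u_t,\qquad u_t=\frac{2tp_tW_{t-1}^2}{(1+W_{t-1})^3}.\tag{C.1}$$
The equations for action 1 follow by changing the sign of $X$.

From now on $X$ denotes a filter that always observes the action it considers less likely. In the game, as long as the two filters have opposite signs, the players miscoordinate and each filter observes exactly this action. Up to sign, the filters then evolve as independent copies of $X$. Consequently, if an event $E$ prescribes a nonzero sign for each of $X_0,\dots,X_t$, then
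$$\Pr(T_0>t)\ge\Pr(E)^2.\tag{C.2}$$

Call the state at time $t$ *deep* if $|X_t|\ge G_*$ and $\max(t,p_t)\le|X_t|^5$, where $G_*$ is a large constant.

A deep state is reached with positive probability, without $X$ visiting zero. Indeed, let $g=|X_{t-1}|$. As $w_t\to\infty$ we have $u_t\to1+e^g$. So for large $w_t$ the sign changes and $|X_t|\ge\max(g+\frac12,e^g/2)$, while $p_t\le1/(2ta_t^2)\le32X_t^2$. Finitely many such steps give a deep state.

### C.2 From one deep state to the next

**Lemma.** *Condition on a deep state at time $t_0$, and put $U=e^{|X_{t_0}|/3}$.*

*(i) With probability at least $1/4$, $X$ keeps its sign until time $cU$.*

*(ii) With probability at least $U^{-C}$, $X$ keeps its sign before some time $t_1\le CU$, takes the opposite sign at $t_1$ with $|X_{t_1}|\asymp U^{1/4}$, and is then in a deep state.*

*Proof.* By symmetry let $X_{t_0}>0$. Then $W_{t_0}=U^3$ and $t_0,p_{t_0}\le(3\log U)^5$. We may follow (C.1) up to and including the first change of sign.

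*A comparison sequence.* The function $f(W,c)=We^{-c/W}$, for $W>0$ and $c\ge0$, increases in $W$, decreases in $c$, and is 1-Lipschitz in each variable. Define
$$\bar p_t=p_{t_0}+\sum_{l=t_0+1}^tw_l,\qquad c_t=2t\bar p_t,\qquad\bar W_{t_0}=U^3,\qquad\bar W_t=f(\bar W_{t-1},c_t).$$
By (C.1),
$$p_t^--p_t=\frac{p_t^-u_t}{1+W_{t-1}}\le\bar p_t\Big(\frac1{W_t}-\frac1{W_{t-1}}\Big).$$
Summing gives $0\le\bar p_t-p_t\le\bar p_t/W_t$. Also $W_t=f(W_{t-1},\tilde c_t)$ with $\tilde c_t=2tp_t(1+1/W_{t-1})^{-3}$, and therefore $0\le c_t-\tilde c_t\le4c_t/W_t$. Since $W_t$ is nonincreasing, it follows that
$$0\le W_t-\bar W_t\le\frac4{\bar W_t}\sum_{l=t_0+1}^tc_l .\tag{C.3}$$

*Typical noise.* Put $b=C_0\sqrt{\log U}$ with $C_0$ large. Let $\Omega$ be the event that $w_t\le b$ for $t_0+2\le t\le U^2$, and that
$$\mu t/2\le\sum_{l=t_0+2}^tw_l\le2\mu t\qquad\text{for }\sqrt U\le t\le U^2 .$$
Sub-Gaussian tail bounds give $\Pr(\Omega)\ge1/2$ when $G_*$ is large. The variable $\eta=w_{t_0+1}$ is independent of $\Omega$. Put $\bar\eta=1+3\mu+2b$. On $\Omega$, for $\eta\le\bar\eta$, we have $\mu t/2\le\bar p_t\le3\mu t$ and $c_t\asymp t^2$ when $\sqrt U\le t\le U^2$. At earlier times $c_t=O(U)$.

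Since $f(W,c)\ge W-c$, we get $W_t\ge\bar W_t\ge U^3/2$ for $t\le cU$. As $\Pr(\eta\le\bar\eta)\ge1/2$, this proves (i).

*Choice of $\eta$.* Fix the noise from time $t_0+2$ on, within $\Omega$, and regard $c_t$ and $\bar W_t$ as functions of $\eta\in[1,\bar\eta]$. Put $\theta=U^{7/4}$, and let $\tau$ be the last time with $\bar W_\tau(1)>2\theta$. Each step reduces $\bar W$ by at least $\frac12\min(c_t,\bar W_{t-1})$. With the preceding lower bound this gives $\tau\asymp U$.

For $\sqrt U\le t\le U^2-1$,
$$c_t(\bar\eta)-c_{t+1}(1)=2t(\bar\eta-1)-2\bar p_t(1)-2(t+1)w_{t+1}\ge0 .$$
At $t=\lceil\sqrt U\rceil$ we have $\bar W_t(\bar\eta)\le\bar W_t(1)\le\bar W_{t+1}(1)+O(U)$. By the properties of $f$, the inequality $\bar W_t(\bar\eta)\le\bar W_{t+1}(1)+O(U)$ persists up to time $\tau$ with the same error. Hence $\bar W_\tau(\bar\eta)\le3\theta$.

The function $\bar W_\tau(\eta)$ is Lipschitz with constant $\sum_{t\le\tau}2t=O(U^2)$. By the intermediate value theorem it takes a value in $[2\theta,3\theta]$. It therefore lies in $[\theta,4\theta]$ on a subinterval of $[1,\bar\eta]$ of length at least $cU^{-1/4}$. Since $\bar\eta=O(\sqrt{\log U})$, the event that $\Omega$ holds and $\eta$ falls in this interval has probability at least $U^{-C}$.

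*The overshoot.* On that event (C.3) gives $\theta\le W_\tau\le4\theta+O(U^3/\theta)\le5\theta$. So the sign has not changed, and $X_\tau=O(\log U)$. At $t_1=\tau+1$ we have $p_{t_1}^-\asymp U$ and $2t_1a_{t_1}^2p_{t_1}^-=O(U^2/\theta^2)$. Hence $p_{t_1}\asymp U$ and $u_{t_1}\asymp U^2/\theta=U^{1/4}$. The sign changes and $|X_{t_1}|\asymp U^{1/4}$. The new state is deep because $t_1,p_{t_1}=O(U)$. ∎

### C.3 Iteration

We construct events $E_l$, deterministic times $t_l$ and integers $G_l$. The event $E_l$ depends on the noise up to $t_l$ and prescribes all signs up to $t_l$. On it the state at $t_l$ is deep and $\lfloor|X_{t_l}|\rfloor=G_l$. Section C.1 provides $E_0$ with positive probability.

Given $E_l$, apply part (ii) of the Lemma. The time of the next change of sign and the integer part of the new $|X|$ can take at most $O(e^{G_l/2})$ pairs of values. Choosing the most likely pair defines $E_{l+1}$, with
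$$\Pr(E_{l+1})\ge e^{-CG_l}\Pr(E_l),\qquad G_{l+1}\asymp e^{G_l/12}.$$
For large $G_*$ we have $G_{l+1}\ge2G_l$. Therefore
$$\Pr(E_l)\ge\Pr(E_0)\,e^{-2CG_{l-1}}\ge cG_l^{-C'} .$$
By part (i), given $E_l$ the sign stays fixed until $t=\lfloor ce^{G_l/3}\rfloor$ with probability at least $1/4$. Now (C.2) gives
$$\Pr(T_0>t)\ge\big(cG_l^{-C'}/4\big)^2\ge(\log t)^{-C''}$$
for all large $l$. Finally, $\mathbb E\,T_0^\alpha\ge t^\alpha\Pr(T_0>t)$, and the right side is unbounded along these times. ∎
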